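\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}_n}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\QQ}{\mathcal{Q}}
\journal{ }

\begin{document}

\begin{frontmatter}
\title{Data-driven support estimation beyond the rate of the $r$-convex hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sample of size $n$ is drawn from a density whose support $S\subset\mathbb{R}^d$ satisfies an inside and outside rolling condition. Rodr\'iguez-Casal and Saavedra-Nieves (2019) estimated $S$ at the rate $(\log n/n)^{2/(d+1)}$ by an $r$-convex hull with a data-driven radius. We assume of the density only that it is bounded away from zero on $S$, and construct a data-driven estimator which keeps this Hausdorff rate and whose error in measure is almost surely $o(n^{-2/(d+1)})$ for every such $S$. For bounded densities, no $r$-convex hull achieves this, however its radius is chosen. If the boundary has unknown H\"older smoothness $\beta>2$, the same estimator is minimax in both distances. It also yields an estimator of the largest $r$ for which $S$ is $r$-convex, with rate $(\log n/n)^{(\beta-2)/(\beta+d-1)}$. Matching lower bounds are proved for all these statements.
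\end{abstract}
\end{frontmatter}

\section{Introduction}

The extent of occurrence of a species is the region enclosing the sites where it is present. It is usually reconstructed as the convex hull of the recorded locations, which may cover large areas where the species cannot live. Rodr\'iguez-Casal and Saavedra-Nieves (2019) treated this as a problem of support estimation: a compact set $S\subset\mathbb{R}^d$, $d\geq2$, has to be recovered from an i.i.d.\ sample $\X=\{X_1,\dots,X_n\}$ whose density $f$ has support $S$.

Their estimator is an $r$-convex hull $C_r(\X)$, which is what remains of the space after removing all open balls of radius $r$ that contain no observation. Suppose that balls roll inside and outside $S$. For a suitable known $r$, Rodr\'iguez-Casal (2007) proved that $C_r(\X)$ converges at the rate $(\log n/n)^{2/(d+1)}$. This is the minimax Hausdorff rate (see Aamari, Aaron and Levrard, 2023). In measure the logarithm can be removed (Pateiro-L\'opez and Rodr\'iguez-Casal, 2013; Arias-Castro et al., 2019).

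The best admissible radius is the largest $r$ for which $S$ is $r$-convex, denoted by $r_0$. Rodr\'iguez-Casal and Saavedra-Nieves (2016, 2019) estimated it through the maximal spacings of Janson (1987) and Aaron et al.\ (2017). Their 2019 paper assumes that $S$ is nonconvex and that $f$ is Lipschitz and bounded away from zero on $S$. It shows that the selector $\hat r_0$ is consistent in probability, without a rate. Its main result, Theorem 4.1, states that for fixed $\nu\in(0,1)$ the error of $C_{\nu\hat r_0}(\X)$ is $O_P((\log n/n)^{2/(d+1)})$, in measure and in Hausdorff distance between sets and between boundaries.

Our aim is to improve that theorem. We test whole candidate supports, by means of the empty layers along their boundaries, and we select the smoothest candidate that is not rejected. No continuity of $f$ is needed and no parameter has to be supplied. There are three gains.
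\begin{enumerate}
\item For every $S$ with the rolling property, the error in measure is almost surely $o(n^{-2/(d+1)})$, and the Hausdorff rate is preserved. Under the hypotheses of the 2019 paper, the error in measure is therefore negligible compared with that of the best $r$-convex hull.
\item The index $r_0$ is estimated consistently, and at the minimax rate $(\log n/n)^{(\beta-2)/(\beta+d-1)}$ if $\partial S$ has H\"older smoothness $\beta>2$. The factor $\nu$ becomes unnecessary.
\item The same set estimator is minimax in all three distances and for all $\beta\geq2$ simultaneously.
\end{enumerate}

The rates in the third statement are classical when $\beta$ is known, for boundary fragments and related classes (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Adaptive procedures were studied by Klemel\"a (2004) and, for a univariate frontier with one-sided errors, by Jirak et al.\ (2014). What is added here is simultaneous adaptation in the three distances, for arbitrary topology and without an upper bound on $\beta$. The first statement is an instance of the everywhere superefficiency that Brown et al.\ (1997) found in function estimation.

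Under the rolling condition, $r_0$ is the reach of $S$ in the sense of Federer (1959). Consistent procedures for the reach or the convexity radius of general sets were proposed by Cholaquidis et al.\ (2023) and Cotsakis (2022). Minimax rates are known, up to logarithms, when the data lie on a manifold without boundary (Aamari et al., 2019; Berenfeld et al., 2022; Aamari, Berenfeld and Levrard, 2023). Here no observation falls on the surface that determines $r_0$, and we know of no published minimax rate for this model.

Section \ref{tools} collects the geometric and statistical tools. The test and the estimators are defined in Section \ref{sectest}. The main theorem is stated in Section \ref{secmain} and the lower bounds in Section \ref{seclow}. Section \ref{con} discusses open problems. Proofs are given in Section \ref{proofs}, and they use three geometric lemmas proved in Section \ref{aux}.

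\section{Mathematical tools}\label{tools}

Open and closed balls are written $B_r(x)$ and $B_r[x]$. Lebesgue measure is $\mu$, surface measure is $\sigma$, and $w_d=\mu(B_1[0])$. The Hausdorff distance is $d_H$, and $d_\mu(A,A')=\mu(A\triangle A')$. We let $C_\infty(A)$ be the convex hull of $A$, and we put $1/0=\infty$ and $1/\infty=0$.

\subsection{About the geometry of $S$ and the index $r_0$}

The shape restriction is that of Rodr\'iguez-Casal and Saavedra-Nieves (2019).

\medskip\noindent
($R$) The set $S$ is compact and nonempty. For some $r,\lambda>0$, each point of $\partial S$ belongs to a closed ball of radius $r$ whose interior misses $S$, and to a closed ball of radius $\lambda$ contained in $S$.
\medskip

For $0<\rho\leq1$, let $\RR(\rho)$ be the family of sets for which one can take $r=\lambda=\rho$. The signed distance $b_G(y)=d(y,G)-d(y,G^c)$ is $1$-Lipschitz. We use the following standard facts about $G\in\RR(\rho)$ (Federer, 1959, Theorem 4.8; Walther, 1997, Theorem 1).

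The boundary is a $\mathcal C^1$ hypersurface whose outer unit normal $\eta_G$ is $1/\rho$-Lipschitz. If $x$ is a point of $\partial G$ nearest to $y$, then $y=x+b_G(y)\eta_G(x)$. When $|b_G(y)|<\rho$, this point $x=\pi_G(y)$ is unique and $\nabla b_G(y)=\eta_G(x)$. The gradient is $2/\rho$-Lipschitz on $\{|b_G|\leq\rho/2\}$. For $t\leq\rho$, each point of $G$ lies in a closed ball of radius $t$ contained in $G$.

On $B_{\rho/4}(x)$, $x\in\partial G$, the derivative of $b_G$ in the direction $\eta_G(x)$ lies in $[1/2,1]$. Integration along this direction gives constants $c,C>0$, depending on $d$ and $\rho$, such that
\begin{equation}\label{layer}
\begin{split}
\mu\{y\in G\cap B_\ell(x):|b_G(y)|<s\}&\geq cs\ell^{d-1},\\
\mu\{y\in Q:|b_G(y)|\leq t\}&\leq Ct\ell^{d-1},
\end{split}
\end{equation}
for $0<s\leq\ell\leq c$, $t>0$ and every cube $Q$ of side $\ell$. Likewise, $\sigma(\partial G\cap B_\ell(x))\geq c\ell^{d-1}$.

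The reciprocals of the largest outside and inside rolling radii are
\begin{equation}\label{kappa}
\kappa^\pm(G)=\sup_{x\neq y\in\partial G}\frac{2\max\{0,\pm\langle y-x,\eta_G(x)\rangle\}}{\|y-x\|^2}.
\end{equation}
Indeed, $\kappa^\pm(G)\leq1/r$ says that no ball $B_r(x\pm r\eta_G(x))$ meets $\partial G$. This is a one-sided form of Theorem 4.18 of Federer (1959). Under ($R$), $r$-convexity is equivalent to the outside rolling property with radius $r$ (Cuevas et al., 2012; Rodr\'iguez-Casal and Saavedra-Nieves, 2016, Proposition 2.2). Hence
$$r_0=\sup\{r>0:C_r(S)=S\}=1/\kappa^+(S).$$

\begin{definition}
Let $\beta\geq2$ and $p=\lceil\beta\rceil-1$. The class $\Sigma(\beta,\rho,L)$ consists of the sets $S\in\RR(\rho)$ of diameter at most $L$ such that, on $\{|b_S|<\rho/2\}$, the derivatives of $b_S$ up to order $p$ are bounded by $L$ and those of order $p$ are $(\beta-p)$-H\"older with constant $L$.
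\end{definition}

Every set satisfying ($R$) belongs to some $\Sigma(2,\rho,L)$.

\subsection{About the density and the estimation of its infimum}

Only one condition is imposed on the density.

\medskip\noindent
($f_0$) There is $f_0>0$ such that $f\geq f_0$ almost everywhere on $S$.
\medskip

For uniform statements we use the class $\mathcal P(\beta,\rho,L,f_0)$ of densities that satisfy ($f_0$), have support in $\Sigma(\beta,\rho,L)$ and are $L$-Lipschitz on it.

Let $m$ be the essential infimum of $f$ on $S$, and let $P_n$ be the empirical measure. We need $m$ only up to a constant factor, and we estimate it by
$$\hat m_n=\min_{1\leq i\leq n}\frac{P_n(B_{\lambda_n}[X_i])}{2w_d\lambda_n^d},\qquad\lambda_n=\frac1{\log n}.$$

\subsection{About boundary spacings and local smoothness}

The numbers $1,1/2,1/4,\dots$ are called dyadic. For dyadic $\ell$, let $\mathcal D_\ell$ be the partition of $\mathbb{R}^d$ into the cubes $\ell z+[0,\ell)^d$, $z\in\mathbb Z^d$. Let $\QQ_\ell(G)$ consist of those at distance at most $\ell$ from $\partial G$. By (\ref{layer}), $\#\QQ_\ell(G)$ is of exact order $\ell^{1-d}$, uniformly over sets of bounded diameter in $\RR(\rho)$.

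\begin{definition}
If $G\supset\X$, the boundary spacing of $G$ in a cube $Q$ is
$$v_G(Q)=\mu\{y\in Q\cap G:\ |b_G(y)|<|b_G(X_i)|\text{ for all }X_i\in Q\}.$$
\end{definition}

This is the volume of the thickest layer of $G$ along its boundary that is free of observations in $Q$. It equals $\mu(Q\cap G)$ if $Q$ contains no observation.

Smoothness is measured by polynomial approximation. For an open convex set $U$ and $q\in\{1,2\}$, put
$$\|g\|_{q,h,U}=\max_{0\leq j\leq q}h^j\operatorname*{ess\,sup}_U\|D^jg\|$$
if $g$ has a Lipschitz gradient on $U$, and $\|g\|_{q,h,U}=\infty$ otherwise. For $Q\in\mathcal D_h$, let $3Q$ be the concentric open cube of side $3h$. Define $\omega_G^q(Q,k)=\inf_p\|b_G-p\|_{q,h,3Q}$, where $p$ ranges over the polynomials of degree at most $k$. The mean and maximal approximation errors are
$$\bar\omega_G(h,k)=\frac1{\#\QQ_h(G)}\sum_{Q\in\QQ_h(G)}\omega^1_G(Q,k),\qquad
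\omega_G^*(h,k)=\max_{Q\in\QQ_h(G)}\omega^2_G(Q,k).$$
Clearly $\bar\omega_G\leq\omega_G^*$.

\section{A new test for candidate supports}\label{sectest}

A candidate is rejected if one of its spacings, or their average along the boundary, is too large.

\begin{definition}
A set $G$ is accepted if it satisfies ($R$), contains $\X$, and
\begin{equation}\label{test}
n\hat m_n\sum_{Q\in\mathcal F}v_G(Q)\leq2\,\#\mathcal F+8\log n
\end{equation}
for every dyadic $\ell\geq n^{-1/d}$, both when $\mathcal F$ is any single cube of $\mathcal D_\ell$ and when $\mathcal F=\QQ_\ell(G)$.
\end{definition}

\begin{theorem}\label{level}
Assume ($R$) and ($f_0$). Let $\mathcal E_n$ be the event that $S$ is accepted and $2^{-d-2}m\leq\hat m_n\leq m$. Then $\mathbb P(\mathcal E_n)\geq1-n^{-2}$ for all $n\geq n_0$. The threshold $n_0$ can be chosen uniformly over $\mathcal P(\beta,\rho,L,f_0)$.
\end{theorem}

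\subsection{Selection of the support and convergence of the shape index}

For $j=0,\dots,n$, let $\gamma_j=2+j/\log n$ and $k_j=\lceil\gamma_j\rceil$. Let $h_j$ and $\tilde h_j$ be the largest dyadic numbers not exceeding $n^{-1/(\gamma_j+d-1)}$ and $(\log n/n)^{1/(\gamma_j+d-1)}$, respectively. The following condition says that $G$ looks $\gamma_j$-smooth at these scales.

\medskip\noindent
($F_j$) We have $\bar\omega_G(h_j,k_j)\leq h_j^{\gamma_j}$. If $j\geq\sqrt{\log n}$, we also have $\omega_G^*(\tilde h_j,k_j)\leq\tilde h_j^{\gamma_j}$.
\medskip

Let $J(G)$ be the largest $j\in\{0,\dots,n\}$ such that $G$ satisfies ($F_i$) for all $1\leq i\leq j$. The estimators are obtained in three steps.
\begin{enumerate}
\item Let $\hat\rho_n$ be the largest dyadic number such that $\RR(\hat\rho_n)$ contains an accepted set. Let $\mathcal B_n$ be the family of accepted sets in $\RR(\hat\rho_n/2)$.
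\item Let $\hat S_n$ be a maximizer of $J$ over $\mathcal B_n$.
\item With $\underline\kappa_n=\inf_{G\in\mathcal B_n}\kappa^+(G)$, define $\hat r_n$ by
$$1/\hat r_n=\min\{\kappa^+(\hat S_n),\ \underline\kappa_n+1/\log n\}.$$
\end{enumerate}
If no set is accepted, take $\hat S_n=C_\infty(\X)$ and $\hat r_n=\infty$. Choosing the highest smoothness compatible with the data follows the principle of Lepski (1990).

Our upper bounds hold on $\mathcal E_n$ for every maximizer in step 2. Since $\hat\rho_n$ and $J$ take countably many values, the Jankov--von Neumann selection theorem provides a universally measurable choice.

\begin{theorem}\label{index}
Assume ($R$) and ($f_0$). Then $\hat r_n\to r_0$ almost surely. If $S\in\Sigma(\beta,\rho,L)$ with $\beta>2$, then for $n\geq n_0$, with probability at least $1-n^{-2}$,
$$\left|\frac1{\hat r_n}-\frac1{r_0}\right|\leq C\left(\frac{\log n}n\right)^{\frac{\beta-2}{\beta+d-1}}.$$
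The constant $C$ depends only on $(d,\beta,\rho,L,f_0)$, and $n_0$ can be chosen uniformly over $\mathcal P(\beta,\rho,L,f_0)$.
\end{theorem}

Reciprocals are used in order to include convex supports. If $r_0<\infty$, then $|\hat r_n-r_0|$ has the same rate.

\section{Rates of the resulting support estimator}\label{secmain}

We can now state the main result. Write $\bar d_H(A,A')=d_H(A,A')+d_H(\partial A,\partial A')$.

\begin{theorem}\label{main}
Assume ($R$) and ($f_0$).
\begin{itemize}
\item[(a)] With probability one,
$$d_\mu(\hat S_n,S)=o\big(n^{-\frac2{d+1}}\big),\qquad\bar d_H(\hat S_n,S)=O\big((\log n/n)^{\frac2{d+1}}\big).$$
\item[(b)] If $S\in\Sigma(\beta,\rho,L)$ with $\beta\geq2$, then for $n\geq n_0$, with probability at least $1-n^{-2}$,
$$d_\mu(\hat S_n,S)\leq Cn^{-\frac\beta{\beta+d-1}},\qquad\bar d_H(\hat S_n,S)\leq C(\log n/n)^{\frac\beta{\beta+d-1}}.$$
Here $C$ and $n_0$ are as in Theorem \ref{index}.
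\item[(c)] With probability one, $d_\mu(C_{\hat r_n}(\X),S)$ and $\bar d_H(C_{\hat r_n}(\X),S)$ are $O((\log n/n)^{2/(d+1)})$.
\end{itemize}
\end{theorem}

Part (c) is the conclusion of Rodr\'iguez-Casal and Saavedra-Nieves (2019) for the new selector. It holds almost surely, with $\nu=1$ and under weaker hypotheses. Part (a) rests on the fact that ($R$) already makes $\partial S$ twice differentiable almost everywhere. Hulls cannot exploit this fact.

\begin{proposition}\label{hull}
If $S$ satisfies ($R$) and $f$ is bounded, there is $c>0$ such that
$$\mathbb P\Big(\inf_{0<r\leq\infty}d_\mu(C_r(\X),S)\geq cn^{-\frac2{d+1}}\Big)\to1.$$
If ($f_0$) also holds, then $d_\mu(\hat S_n,S)/\inf_rd_\mu(C_r(\X),S)\to0$ in probability.
\end{proposition}

\section{Optimality of the rates}\label{seclow}

The first part of the next theorem gives minimax bounds. The second shows that the conclusions obtained under ($R$) alone cannot be sharpened, even for a fixed support.

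\begin{theorem}\label{lower}
Let $\tilde S_n$ and $\tilde r_n$ be arbitrary estimators of $S$ and $r_0$.
\begin{itemize}
\item[(a)] For each $\beta\geq2$ there are $\rho,L,f_0,c>0$, depending only on $d$ and $\beta$, with the following property. For large $n$, each of the inequalities
\begin{gather*}
d_\mu(\tilde S_n,S)\geq cn^{-\frac\beta{\beta+d-1}},\qquad d_H(\tilde S_n,S)\geq c(\log n/n)^{\frac\beta{\beta+d-1}},\\
|1/\tilde r_n-1/r_0|\geq c(\log n/n)^{\frac{\beta-2}{\beta+d-1}}
\end{gather*}
has probability at least $1/8$ under some uniform density in $\mathcal P(\beta,\rho,L,f_0)$.
\item[(b)] There is $c=c(d)>0$ with the following property. Let $a_n\to0$. For each of the inequalities
\begin{gather*}
d_\mu(\tilde S_n,S)\geq a_nn^{-\frac2{d+1}},\qquad d_H(\tilde S_n,S)\geq c(\log n/n)^{\frac2{d+1}},\\
|1/\tilde r_n-1/r_0|\geq a_n,
\end{gather*}
there is a fixed set $S$ satisfying ($R$) such that, under uniform sampling on $S$, the inequality has probability at least $1/16$ for infinitely many $n$.
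\end{itemize}
The Hausdorff bounds also hold between boundaries.
\end{theorem}

\begin{remark}
Cholaquidis et al.\ (2023, Section 6) conjectured that every consistent estimator of the reach converges arbitrarily slowly for some set of positive reach. The last inequality in (b) proves this. The sets constructed here are standard, so the polynomial rate stated in Corollary 1 of the arXiv version of that paper needs an assumption beyond standardness.
\end{remark}

\section{Conclusions and open problems}\label{con}

Under the rolling condition, the Hausdorff rate of the $r$-convex hull is the best that can be guaranteed, but its rate in measure can be improved at every support. The improvement admits no common rate, and neither does the estimation of $r_0$. As soon as the boundary has smoothness $\beta>2$, both become polynomial, and one procedure attains all the optimal rates.

The price is computational. The estimator $\hat S_n$ is defined by a search over an infinite-dimensional family, and we give no efficient algorithm for it. Finding one is the main obstacle to its use on occurrence data. Another open problem is to treat densities that vanish at the boundary at an unknown speed.

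\section{Proofs}\label{proofs}

In the proofs of the upper bounds, $S\in\Sigma(\beta,\rho,L)$, with $\beta=2$ if only ($R$) is assumed. Constants $c,C$ depend only on $(d,\beta,\rho,L,f_0)$. So does the meaning of ``large $n$'', unless stated otherwise.

\medskip\noindent\emph{Proof of Theorem \ref{level}.}
Let $P$ be the law of $X_1$. By the Vapnik--Chervonenkis inequality, with probability $1-O(n^{-3})$ we have $|P_n(B)-P(B)|\leq n^{-1/3}$ for all balls $B$. Assume this. The inner balls give $P(B_t[x])\geq mw_d(t/2)^d$ for $x\in S$ and $t\leq\rho$. Hence $\hat m_n\geq2^{-d-2}m$ for large $n$.

Take a Lebesgue point $z\in S$ with $f(z)<3m/2$. Then $P(B_t[z])\leq\frac32mw_dt^d$ for all $t$ below some $t_0$, which depends on $f$. If $f$ is $L$-Lipschitz on $S$, we may take a minimizer $z$ and $t_0=f_0/(2L)$. For large $n$, the ball $B_{\lambda_n^2}[z]$ has probability greater than $n^{-1/3}$, so it contains some $X_i$. Once $\lambda_n+\lambda_n^2\leq t_0$, this gives $\hat m_n\leq\frac34m(1+\lambda_n)^d+o(1)\leq m$.

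It remains to prove (\ref{test}) for $G=S$ with $m$ in place of $\hat m_n$. Fix a cube $Q$ and $0<t<\mu(Q\cap S)$. The function $F(s)=\mu\{y\in Q\cap S:|b_S(y)|<s\}$ is left-continuous. Put $s_t=\max\{s:F(s)\leq t\}$. The deterministic set $\{y\in Q\cap S:|b_S(y)|\leq s_t\}$ has volume at least $t$, and it contains no observation if $v_S(Q)>t$. Distinct cubes are disjoint, so the variables $U_Q=nmv_S(Q)$ satisfy
$$\mathbb P(U_Q>t_Q\text{ for all }Q\in\mathcal F')\leq\exp\Big(-\sum_{Q\in\mathcal F'}t_Q\Big)$$
for every finite $\mathcal F'\subset\mathcal D_\ell$ and all $t_Q>0$.

Write $e^{U_Q/2}=1+\frac12\int_0^\infty e^{t/2}\mathbb I_{\{U_Q>t\}}dt$ and expand the product over $Q\in\mathcal F$. This gives $\mathbb E\exp(\frac12\sum_{\mathcal F}U_Q)\leq2^{\#\mathcal F}$. By Markov's inequality,
$$\mathbb P\Big(\sum_{Q\in\mathcal F}U_Q>2\,\#\mathcal F+8\log n\Big)\leq n^{-4}.$$
Only $O(n)$ of the families in (\ref{test}) contain a cube meeting $S$. A union bound ends the proof.\qed

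\medskip
The next two lemmas are deterministic. In both, $\mathcal E_n$ holds, $n$ is large, and $G$ is any accepted set in $\RR(\rho/4)$. In particular, $G$ may be $S$.

\begin{lemma}\label{gap}
(i) Both $d_H(G,\X)$ and $d_H(G,S)$ are at most $\delta_n=C(\log n/n)^{1/d}$.

(ii) Let $x\in\partial G$, and let $\ell$ be dyadic with $n^{-1/(d+1/2)}\leq\ell\leq1/\log n$. There is an observation $X_i\in B_{(1+\sqrt d)\ell}[x]$ such that
$$|b_G(X_i)|\leq C\ell^{1-d}\sum_{Q\in\mathcal D_\ell,\ Q\cap B_\ell(x)\neq\emptyset}v_G(Q).$$
\end{lemma}

\begin{proof}
Every spacing in (\ref{test}) is at most $C\log n/n$. Take a dyadic side of order $(\log n/n)^{1/d}$ for which the volume of a cube exceeds this bound. Every such cube contained in $G$ holds an observation. Because of the inner balls, each point of $G$ is within $C(\log n/n)^{1/d}$ of one of these cubes. The same is true of $S$, and $\X\subset G\cap S$. This proves (i).

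For (ii), let $V$ be the sum in the statement. Let $e$ be the least value of $|b_G(X_i)|$ in the cubes of that sum, with $e=\infty$ if they hold no observation. By (\ref{layer}), $c\ell^{d-1}\min(e,\ell)\leq V$. Since $V\leq C\log n/n=o(\ell^d)$, the minimum equals $e$.
\end{proof}

The following comparison is the key step. Its form parallels Theorem 3.1 of Jirak et al.\ (2014). Bounding a near-polynomial by its values on a fine net is a device from scattered data approximation (see Narcowich et al., 2005). Here the net only covers a hypersurface, and the identity $\|\nabla b_G\|=\|\nabla b_S\|=1$ controls the remaining direction.

\begin{lemma}\label{compare}
Let $1\leq k\leq\lceil\beta\rceil+1$, and let $h$ be dyadic with $\frac12n^{-1/(d+1)}\leq h\leq1/\log n$. Then
\begin{equation}\label{cmu}
d_\mu(G,S)\leq C\Big\{\bar\omega_G(h,k)+\bar\omega_S(h,k)+\frac1{nh^{d-1}}\Big\}
\end{equation}
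and
\begin{equation}\label{cH}
\bar d_H(G,S)+h^2|\kappa^+(G)-\kappa^+(S)|\leq C\Big\{\omega^*_G(h,k)+\omega^*_S(h,k)+\frac{\log n}{nh^{d-1}}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
By equivalence of norms and scaling, there is $K=K(d,k)\geq1$ such that
\begin{equation}\label{poly}
\|p\|_{2,h,B_h(x)}\leq K\sup_{B_{h/2}(x)}|p|
\end{equation}
for all polynomials of degree at most $k$. Fix a dyadic $\theta$ with $K(2+\sqrt d)\theta\leq1/4$. Put $\ell=\theta h$ and $u=b_G-b_S$. By Lemmas \ref{gap} and \ref{A1}, $|u|\leq\delta_n$ everywhere.

Let $x$ satisfy $|b_S(x)|\leq\delta_n$, and let $Q\in\mathcal D_h$ contain $x$. Since $\delta_n=o(h)$, we have $Q\in\QQ_h(G)\cap\QQ_h(S)$. Also $B=B_h(x)\subset3Q$. Put
$$V(Q)=\sum_{A\in\{G,S\}}\ \sum_{Q'\in\QQ_\ell(A),\ Q'\subset3Q}v_A(Q').$$
We claim that, for $q=1,2$,
\begin{equation}\label{local}
\|u\|_{q,h,B}\leq C\{\omega_G^q(Q,k)+\omega_S^q(Q,k)+h^{1-d}V(Q)\}.
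\end{equation}

Let $\eta=\nabla b_S(x)$ and $M=\sup_B\|\nabla u\|$. By Lemma \ref{A1}, both $\nabla b_S$ and $\nabla b_G$ are within $\tau_n=C(1/\log n+\sqrt{\delta_n})$ of $\eta$ on $B$. Take $y\in B_{h/2}(x)$, and let $y'$ be its projection on the hyperplane through $x$ orthogonal to $\eta$. For $A\in\{G,S\}$ and large $n$,
$$|b_A(y')|\leq2\delta_n+\tau_nh\leq\ell.$$
The cubes of $\mathcal D_\ell$ meeting $B_\ell(\pi_A(y'))$ belong to $\QQ_\ell(A)$ and lie in $B'=B_{(2+\sqrt d)\ell}[y']\subset B$. With $E=C\ell^{1-d}V(Q)$, Lemma \ref{gap}(ii) therefore gives observations $X_i,X_j\in B'$ such that $b_S(X_i)\geq-E$ and $b_G(X_j)\geq-E$.

Both sets contain the sample, so $u(X_i)\leq E$ and $u(X_j)\geq-E$. By continuity, $|u|\leq E$ at some point of $B'$. Hence $|u(y')|\leq E+(2+\sqrt d)\theta hM$.

The two gradients are unit vectors, so $\langle\nabla u,\nabla b_G+\nabla b_S\rangle=0$. Consequently $|\langle\nabla u,\eta\rangle|\leq\tau_nM$ on $B$, and $|u(y)-u(y')|\leq\tau_nhM$. Since $hM\leq\|u\|_{q,h,B}$, for large $n$ we obtain
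$$\sup_{B_{h/2}(x)}|u|\leq E+\frac1{2K}\|u\|_{q,h,B}.$$
Let $p$ be a polynomial of degree at most $k$ and $\omega=\|u-p\|_{q,h,B}$. By (\ref{poly}),
$$\|u\|_{q,h,B}\leq\omega+K\Big(\omega+\sup_{B_{h/2}(x)}|u|\Big)\leq(K+1)\omega+KE+\tfrac12\|u\|_{q,h,B}.$$
The norm is finite, so minimizing over $p$ proves (\ref{local}).

If $x\in G\triangle S$, then $|b_G(x)|+|b_S(x)|=|u(x)|\leq\delta_n$. Thus (\ref{local}) with $q=1$ bounds $|b_S|$ on $Q\cap(G\triangle S)$, and (\ref{layer}) yields
$$\mu(Q\cap(G\triangle S))\leq Ch^{d-1}\{\omega_G^1(Q,k)+\omega_S^1(Q,k)\}+CV(Q).$$
We sum over the $O(h^{1-d})$ cubes that meet $G\triangle S$. Each $Q'$ is counted at most $3^d$ times, so (\ref{test}) gives $\sum_QV(Q)\leq C(h^{1-d}+\log n)/n$. As $\log n\leq h^{1-d}$, (\ref{cmu}) follows.

Finally, $V(Q)\leq C\log n/n$ for each $Q$. Let $\epsilon$ be the right-hand side of (\ref{cH}), with a suitable constant. Then (\ref{local}) gives $\|u\|_{2,h,B_h(x)}\leq\epsilon$ for all $x\in\partial G\cup\partial S\cup(G\triangle S)$. In particular $d_H(G,S)\leq\epsilon$. Lemmas \ref{A1} and \ref{A2}(ii) now give (\ref{cH}).
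\end{proof}

\medskip\noindent\emph{Proof of Theorem \ref{main}(a) and (b).}
By the Borel--Cantelli lemma, $\mathcal E_n$ holds eventually with probability one. We work on this event.

Since $S$ is accepted, $\hat\rho_n\geq\rho/2$. Hence $\mathcal B_n\subset\RR(\rho/4)$, and both lemmas apply to all its members. Apply Lemma \ref{A2}(i) to an accepted $G\in\RR(\hat\rho_n)$. It gives $\kappa^\pm(S)\leq1/\hat\rho_n+\Delta_S(\delta_n)$, which is at most $2/\hat\rho_n$ once $\Delta_S(\delta_n)\leq1$. Therefore
\begin{equation}\label{inB}
S\in\mathcal B_n\quad\text{and}\quad J(\hat S_n)\geq J(S)
\end{equation}
for large $n$. When $\beta=2$, the threshold for (\ref{inB}) may depend on $S$.

\emph{The case $\beta=2$ of (b).} Linear Taylor polynomials give $\omega_G^*(h,1)\leq Ch^2$ for $G\in\RR(\rho/4)$ and small $h$. Use (\ref{cmu}) with $h=h_0$ and (\ref{cH}) with $h=\tilde h_0$. For every $G\in\mathcal B_n$,
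\begin{equation}\label{base}
d_\mu(G,S)\leq Cn^{-\frac2{d+1}},\qquad\bar d_H(G,S)\leq C(\log n/n)^{\frac2{d+1}}.
\end{equation}
This does not use (\ref{inB}), so it is uniform. It also proves the Hausdorff bound in (a).

\emph{The bound in measure in (a).} Fix an integer $j\geq1$. For $1\leq i\leq j$ we have $h_i\to0$ and $h_i\geq1/n$, so $h_i^{\gamma_i}\geq e^{-j}h_i^2$. By Lemma \ref{A3}, $\bar\omega_S(h_i,k_i)=o(h_i^2)$. The second requirement of ($F_i$) is void once $\sqrt{\log n}>j$. Hence $J(S)\geq j$ beyond a threshold depending on $S$ and $j$.

By (\ref{inB}), both $S$ and $\hat S_n$ then satisfy ($F_j$). Inequality (\ref{cmu}) with $h=h_j$ and $k=k_j=3$ gives $d_\mu(\hat S_n,S)\leq Cn^{-\gamma_j/(\gamma_j+d-1)}$, where $C$ does not depend on $j$. The derivative of $\gamma/(\gamma+d-1)$ at $\gamma=2$ is $(d-1)/(d+1)^2$. Thus, almost surely,
$$\limsup_{n\to\infty}n^{\frac2{d+1}}d_\mu(\hat S_n,S)\leq C\exp\Big(-\frac{j(d-1)}{(d+1)^2}\Big).$$
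Letting $j\to\infty$ completes the proof of (a).

\emph{The case $\beta>2$ of (b).} By Taylor's formula there is $C_1\geq1$ such that $\omega_S^*(h,k)\leq C_1h^{\min(k+1,\beta)}$ for $k\geq1$ and small $h$. Put
$$A=(\beta+d)\log C_1,\qquad j^*=\lfloor(\beta-2)\log n-A\rfloor.$$
Let $j\leq j^*$ and $h\in\{h_j,\tilde h_j\}$. For large $n$ we have $h\leq n^{-1/(\beta+d)}$ and $\min(k_j+1,\beta)\geq\gamma_j+A/\log n$. Hence
$$\omega_S^*(h,k_j)\leq C_1e^{-A/(\beta+d)}h^{\gamma_j}=h^{\gamma_j}.$$
It follows that $J(\hat S_n)\geq J(S)\geq j^*\geq\sqrt{\log n}$. So $S$ and $\hat S_n$ satisfy both requirements of ($F_{j^*}$).

Use (\ref{cmu}) with $h=h_{j^*}$ and (\ref{cH}) with $h=\tilde h_{j^*}$. Writing $\gamma=\gamma_{j^*}$, we obtain the bounds of (b) with $\gamma$ in place of $\beta$, and also
\begin{equation}\label{krate}
|\kappa^+(\hat S_n)-\kappa^+(S)|\leq C(\log n/n)^{\frac{\gamma-2}{\gamma+d-1}}.
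\end{equation}
Since $0\leq\beta-\gamma\leq(A+1)/\log n$, replacing $\gamma$ by $\beta$ changes each bound by a bounded factor.\qed

\medskip\noindent\emph{Proof of Theorem \ref{index}.}
On $\mathcal E_n$, Lemma \ref{A2}(i) and (\ref{inB}) give
$$\kappa^+(S)-\Delta_S(\delta_n)\leq\underline\kappa_n\leq1/\hat r_n\leq\underline\kappa_n+1/\log n\leq\kappa^+(S)+1/\log n.$$
This proves consistency. If $\beta>2$, then $\Delta_S(\delta_n)\leq1/\log n$ for large $n$, so $\underline\kappa_n+1/\log n\geq\kappa^+(S)$. Therefore $|1/\hat r_n-\kappa^+(S)|\leq|\kappa^+(\hat S_n)-\kappa^+(S)|$, and (\ref{krate}) applies.\qed

\medskip\noindent\emph{Proof of Theorem \ref{main}(c).}
Work on $\mathcal E_n$ and put $\ell=\tilde h_0$. By the definition of $\hat r_n$, some $G\in\mathcal B_n$ has $\kappa^+(G)\leq1/\hat r_n$. This set is $\hat r_n$-convex and contains the sample. By (\ref{base}), $C_{\hat r_n}(\X)\subset G\subset\{b_S\leq C\ell^2\}$.

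Also $\hat r_n\geq r:=\rho/4$, so $C_{\hat r_n}(\X)\supset C_r(\X)$. Let $B_r(z)$ contain no observation, and put $t=b_S(z)$. By Lemma \ref{gap}(i), $t\geq r-\delta_n>0$. Suppose that $t<r$, and let $x=\pi_S(z)$. Lemma \ref{gap}(ii) gives an observation with $\|X_i-x\|\leq C\ell$ and $|b_S(X_i)|\leq C\ell^2$. Then $|\langle X_i-x,\eta_S(x)\rangle|\leq C\ell^2$, and
$$r^2\leq\|X_i-z\|^2=t^2+\|X_i-x\|^2-2t\langle X_i-x,\eta_S(x)\rangle\leq t^2+C\ell^2.$$
So $t\geq r-C\ell^2$ in all cases, and $b_S>-C\ell^2$ on $B_r(z)$. With $\epsilon=C\ell^2$ we have shown
$$\{b_S\leq-\epsilon\}\subset C_{\hat r_n}(\X)\subset\{b_S\leq\epsilon\}.$$
The boundary of the hull lies in $\{|b_S|\leq\epsilon\}$, and it meets every segment from $x-\epsilon\eta_S(x)$ to $x+2\epsilon\eta_S(x)$, $x\in\partial S$. Together with (\ref{layer}), this bounds the three distances by $C\epsilon$.\qed

\medskip\noindent\emph{Proof of Proposition \ref{hull}.}
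In this proof constants depend on $S$ and $\sup f$. Let $D$ be the diameter of $S$, and let $E$ be the set of points $x\in\partial S$ such that $S\subset B_D[x-D\eta_S(x)]$. If $x$ is a point of $S$ farthest from $z\in S$, then $z=x-t\eta_S(x)$ with $t\leq D$, and $S\subset B_t[z]$. Hence $x\in E$. The inner normal segments of length $D$ starting from $E$ therefore cover $S$.

Put $s=n^{-1/(d+1)}$, and let $x_1,\dots,x_N$ be a maximal $3\sqrt D\,s$-separated subset of $E$. Since $\eta_S$ is Lipschitz, $S$ is covered by $N$ tubes of volume $Cs^{d-1}$. Thus $N\geq cs^{1-d}$. Consider the caps
$$K_j=\{y\in S:\langle y-x_j,\eta_S(x_j)\rangle>-s^2\}.$$
The enclosing ball gives $\|y-x_j\|^2<2Ds^2$ on $K_j$, so the caps are disjoint. The enclosing and inner balls show that $\mu(K_j)$ is of exact order $s^{d+1}=1/n$.

Each cap is therefore free of observations with probability at least $c$, and these events are pairwise negatively correlated. By Chebyshev's inequality, with probability tending to one at least $cN/2$ caps are free of observations. Such a cap is disjoint from $C_\infty(\X)$, which contains every $C_r(\X)$. All the hulls then miss a volume of at least a constant times $Ns^{d+1}\geq cs^2$. The last assertion follows from Theorem \ref{main}(a).\qed

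\medskip\noindent\emph{Proof of Theorem \ref{lower}.}
We use the classical mixture and Assouad arguments (see Korostelev and Tsybakov, 1993). For a function $\varphi$ from the unit sphere to $[0,1/2]$, let
$$S_\varphi=\{x:\ 1+\varphi(x/\|x\|)\leq\|x\|\leq3\},$$
and let $P_\varphi$ be the law of a uniform sample of size $n$ on $S_\varphi$.

If $\varphi$ ranges over a bounded subset of the H\"older space of order $\beta$, these sets lie in one class $\Sigma(\beta,\rho,L)$. Indeed, near the inner boundary the function $1+\varphi(x/\|x\|)-\|x\|$ has a Lipschitz gradient of norm at least one, which gives rolling balls of a fixed radius. This suffices for $\beta=2$. For $\beta>2$, the normal $\eta$ is bounded in the H\"older norm of order $\beta-1$. The inverse function theorem for $(x,t)\mapsto x+t\eta(x)$ gives the same bound for $\nabla b=\eta\circ\pi$.

Fix a smooth radial function $\psi:\mathbb{R}^d\to[0,1]$, supported in $B_1(0)$, with $\psi(v)=1-\|v\|^2$ near the origin. Let $U$ be an open spherical cap, and let $\varphi_*$ be a smooth function as above that vanishes on $U$. For small $h$, choose $N\geq c_Uh^{1-d}$ unit vectors $z_j$, at mutual distance at least $2h$, such that the bumps $\psi_j=h^\beta\psi((\cdot-z_j)/h)$ are supported in $U$. Sums of these bumps have uniformly bounded H\"older norm of order $\beta$.

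Adding $\psi_j$ to $\varphi_*$ removes from the support a set $D_j$ whose volume is of order $h^{\beta+d-1}$. These sets are disjoint. For small $h$,
\begin{equation}\label{sep}
d(z_j,S_{\varphi_*+\psi_j})\geq h^\beta/2,\qquad\kappa^+(S_{\varphi_*+\psi_j})\geq1+h^{\beta-2}.
\end{equation}
The first bound holds because $\psi_j>h^\beta/2$ within distance $O(h^\beta)$ of $z_j$. For the second, a plane section through $0$ and $z_j$ has, near $z_j$, the polar equation $t\mapsto R-h^{\beta-2}(2-2\cos t)$, where $R=1+h^\beta$. Its curvature at $t=0$ is $1/R+2h^{\beta-2}/R^2$, directed towards the hole.

\emph{Mixture bound.} Let $h=c_0(\log n/n)^{1/(\beta+d-1)}$ and $\tau_1,\dots,\tau_N\in[0,1]$. The set removed by $\tau_j\psi_j$ has probability $p_j\leq Ch^{\beta+d-1}$ under the uniform law on $S_{\varphi_*}$. The likelihood ratio $Z_j=dP_{\varphi_*+\tau_j\psi_j}/dP_{\varphi_*}$ equals $(1-p_j)^{-n}$ if that set contains no observation, and zero otherwise. Under $P_{\varphi_*}$,
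$$\mathbb EZ_j=1,\qquad\mathbb EZ_iZ_j\leq1\quad(i\neq j),\qquad\mathbb EZ_j^2\leq e^{2np_j}.$$
If $c_0$ is small in terms of $d$ and $\beta$ only, the variance of $N^{-1}\sum_jZ_j$ tends to zero. So does the total variation distance between $P_{\varphi_*}$ and the mixture of the alternatives.

Suppose that one of our losses separates $S_{\varphi_*}$ from every alternative by at least $2\epsilon$. An estimate at distance less than $\epsilon$ from the former is at distance more than $\epsilon$ from all the latter. Hence, for large $n$, the loss is at least $\epsilon$ with probability at least $1/3$ under one of these $N+1$ laws.

\emph{Assouad bound.} Let $h=c_0n^{-1/(\beta+d-1)}$, and consider $\varphi_*+\sum_j\xi_j\psi_j$ for $\xi\in\{0,1\}^N$. For small $c_0$, changing one coordinate of $\xi$ changes the law of the sample by at most $1/2$ in total variation. Averaged over $\xi$, each point of each $D_j$ is therefore misclassified with probability at least $1/4$.

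Let $W=\sum_j\mu(D_j)\geq c'_Uh^\beta$, and let $Y\leq W$ be the misclassified volume in $\bigcup_jD_j$. For some $\xi$ we have $\mathbb EY\geq W/4$, and then $\mathbb P(Y\geq W/8)\geq1/8$.

\emph{Part (a).} Take $\varphi_*=0$, any fixed cap $U$, and $\tau_j=1$. The Assouad bound gives the claim for $d_\mu$. Since $z_j\in\partial S_0$ and $\kappa^+(S_0)=1$, the mixture bound and (\ref{sep}) give the other claims.

\emph{Part (b).} Let $\beta=2$ and fix one of the losses. Take disjoint caps $U_1,U_2,\dots$ and $\varphi_0=0$. At step $k$ we apply one of the two bounds with $U=U_k$, $\varphi_*=\varphi_{k-1}$ and a large sample size $n_k>n_{k-1}$. It yields a function $\varphi_k$, obtained from $\varphi_{k-1}$ by adding bumps in $U_k$ (possibly none), under which the loss is at least $2\epsilon_k$ with probability at least $1/8$. The number $\epsilon_k$ depends on the loss as follows.

For $d_\mu$, $\epsilon_k$ is $n_k^{-2/(d+1)}$ times a constant depending on $U_k$. It exceeds $a_{n_k}n_k^{-2/(d+1)}$ if $n_k$ is large. For the Hausdorff distances, $\epsilon_k=c(\log n_k/n_k)^{2/(d+1)}$, where $c$ does not depend on $k$ because $c_0$ does not depend on $U$.

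For the index, the map $\tau\mapsto\kappa^+(S_{\varphi_{k-1}+\tau\psi_j})$ is continuous by Lemma \ref{A2}(ii), since near the boundary the signed distance is jointly smooth in $\tau$ and the point. By induction, its value at $0$ is at most $1+\sum_{1\leq i<k}8^{-i}$. By (\ref{sep}), its value at $1$ is at least $2$. We can therefore choose each $\tau_j$ so that $\kappa^+$ increases by exactly $8^{-k}$. Then $\epsilon_k=8^{-k}/4$, which exceeds $a_{n_k}$ if $n_k$ is large.

Let $\varphi=\lim_k\varphi_k$. The bumps have disjoint supports and uniformly bounded second derivatives, so $S_\varphi$ and all the $S_{\varphi_k}$ lie in one class $\RR(\rho)$. After step $k$, we require all later sample sizes to be so large, and hence all later bumps so low, that the following hold:
\begin{itemize}
\item the laws of $n_k$ observations under $\varphi$ and $\varphi_k$ differ by at most $1/16$ in total variation;
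\item the three distances between $S_\varphi$ and $S_{\varphi_k}$ are at most $\epsilon_k$;
\item $\kappa^+(S_\varphi)\geq\kappa^+(S_{\varphi_k})-\epsilon_k$, which is possible by Lemma \ref{A2}(i) at $S_{\varphi_k}$.
\end{itemize}
In the case of the index, Lemma \ref{A2}(i) at $S_\varphi$ also gives
$$\kappa^+(S_\varphi)\leq\liminf_{i\to\infty}\kappa^+(S_{\varphi_i})\leq\kappa^+(S_{\varphi_k})+8^{-k}/7\leq\kappa^+(S_{\varphi_k})+\epsilon_k.$$
Thus, for $S=S_\varphi$ and every $k$, the loss at sample size $n_k$ is at least $\epsilon_k$ with probability at least $1/16$.\qed

\section{Auxiliary results}\label{aux}

In the first two lemmas, $G,S\in\RR(\rho)$, $u=b_G-b_S$, and $d_H(G,S)\leq\delta$ for some $0<\delta\leq\rho/8$. In the proofs of the upper bounds they are used with $\rho/4$ in place of $\rho$.

\begin{lemma}\label{A1}
We have $|u|\leq\delta$ on $\mathbb{R}^d$, and hence $d_H(\partial G,\partial S)\leq\delta$. Moreover, $\|\nabla u(x)\|\leq5\sqrt{\delta/\rho}$ whenever $|b_S(x)|\leq\rho/8$.
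\end{lemma}

\begin{proof}
If $b_G(y)\geq\rho$, then $d(y,S)\geq b_G(y)-\delta>0$, so $b_S(y)\geq b_G(y)-\delta$. Otherwise, let $x\in\partial G$ be nearest to $y$ and put $z=x+\rho\eta_G(x)$. Then $b_G(z)=\rho$ and $\|z-y\|=\rho-b_G(y)$. Hence $b_S(y)\geq b_S(z)-\|z-y\|\geq b_G(y)-\delta$. By symmetry, $|u|\leq\delta$.

If $|b_S(x)|\leq\rho/8$, then $\nabla u$ is $4/\rho$-Lipschitz on $B_{\rho/4}(x)$. A step of length $t=\sqrt{\rho\delta}/2$ along the gradient gives $t\|\nabla u(x)\|\leq2\delta+2t^2/\rho$, which is the second claim.
\end{proof}

\begin{lemma}\label{A2}
(i) We have $\kappa^\pm(S)\leq\kappa^\pm(G)+\Delta_S(\delta)$, where $\Delta_S$ does not depend on $G$ and $\Delta_S(\delta)\to0$ as $\delta\to0$. If $S\in\Sigma(\beta,\rho,L)$ with $\beta>2$, one can take $\Delta_S(\delta)=C\delta^{\alpha/4}$ for $\delta<(\rho/2)^4$, where $\alpha=\min(1,\beta-2)$.

(ii) Suppose that $h\leq1$, $d_H(G,S)\leq\epsilon$, and $\|u\|_{2,h,B_h(x)}\leq\epsilon$ for all $x\in\partial G\cup\partial S$. Then $|\kappa^+(G)-\kappa^+(S)|\leq C\epsilon/h^2$.
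\end{lemma}

\begin{proof}
For $y\neq x$, write
$$T_g(x,y)=\frac{2\{g(y)-g(x)-\langle\nabla g(x),y-x\rangle\}}{\|y-x\|^2}.$$
By (\ref{kappa}), $\kappa^\pm(S)$ is the supremum of the positive part of $\mp T_{b_S}(x,y)$ over $x\neq y$ in $\partial S$.

Fix $x\in\partial S$ and a finite $r\in[\rho,1/\kappa^\pm(G)]$. Put $\eta=\nabla b_G(x)$ and
$$z=\pi_G(x)\pm r\eta=x\pm R\eta,\qquad R=r\mp b_G(x)\geq r-\delta.$$
Since $\pm b_G(z)=r$ and $b_G$ is $1$-Lipschitz, every $y\in\mathbb{R}^d$ satisfies
\begin{align*}
\pm b_G(y)&\geq r-\|y-z\|\geq r-\frac{\|y-z\|^2+R^2}{2R}\\
&=\pm b_G(x)\pm\langle\eta,y-x\rangle-\frac{\|y-x\|^2}{2R}.
\end{align*}
Thus $\mp T_{b_G}(x,y)\leq1/R\leq1/r+2\delta/\rho^2$. Letting $r$ increase to $1/\kappa^\pm(G)$ gives
\begin{equation}\label{T}
\mp T_{b_S}(x,y)\leq\kappa^\pm(G)+2\delta/\rho^2+|T_u(x,y)|\qquad(x\in\partial S,\ y\neq x).
\end{equation}

(i) By Lemma \ref{A1},
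$$|T_u(x,y)|\leq\frac{4\delta}{\|y-x\|^2}+\frac{C\sqrt\delta}{\|y-x\|}.$$
This tends to zero with $\delta$ for a fixed pair. Choosing a pair that nearly attains $\kappa^\pm(S)$ proves the first claim.

Now let $\beta>2$ and $s=\delta^{1/4}$. If $\|y-x\|\geq s$, the right-hand side of (\ref{T}) is at most $\kappa^\pm(G)+Cs$. For a unit vector $e$ and $0<t\leq s$,
$$T_{b_S}(x,x+te)=\langle D^2b_S(x)e,e\rangle+O(s^\alpha)=T_{b_S}(x,x+se)+O(s^\alpha).$$
Closer pairs therefore obey the bound $\kappa^\pm(G)+Cs^\alpha$.

(ii) We may take $\delta\leq\epsilon$. If $\|y-x\|<h$, the bound on $D^2u$ gives $|T_u(x,y)|\leq\epsilon/h^2$. If $\|y-x\|\geq h$, the bounds $|u|\leq\epsilon$ and $\|\nabla u(x)\|\leq\epsilon/h$ give $|T_u(x,y)|\leq6\epsilon/h^2$. By (\ref{T}), $\kappa^+(S)\leq\kappa^+(G)+C\epsilon/h^2$. The hypotheses are symmetric in $G$ and $S$, so the reverse bound also holds.
\end{proof}

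\begin{lemma}\label{A3}
If $S$ satisfies ($R$), then $\bar\omega_S(h,2)=o(h^2)$ as $h\to0$.
\end{lemma}

\begin{proof}
By Rademacher's theorem in local charts, the Lipschitz map $\eta_S$ is differentiable along $\partial S$ at $\sigma$-almost every point. The projection $\pi_S(y)=y-b_S(y)\nabla b_S(y)$ is differentiable at every point of $\partial S$, because $b_S$ vanishes there and $\nabla b_S$ is continuous. Hence $\nabla b_S=\eta_S\circ\pi_S$ is differentiable at $\sigma$-almost every $x\in\partial S$. At such a point, the second-order Taylor polynomial $p$ of $b_S$ satisfies
$$|(b_S-p)(y)|=o(\|y-x\|^2),\qquad\|\nabla(b_S-p)(y)\|=o(\|y-x\|).$$
Put $K=2+3\sqrt d$ and
$$g_h(x)=h^{-2}\inf_{\deg p\leq2}\|b_S-p\|_{1,h,B_{Kh}(x)}.$$
Then $g_h\to0$ almost everywhere on $\partial S$. Linear Taylor polynomials show that $g_h$ is uniformly bounded for small $h$. By dominated convergence, $\int_{\partial S}g_h\,d\sigma\to0$.

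For $Q\in\QQ_h(S)$, let $\Gamma_Q=\{x\in\partial S:d(x,Q)\leq2h\}$. These sets have bounded overlap, and $\sigma(\Gamma_Q)\geq ch^{d-1}$. If $x\in\Gamma_Q$, then $3Q\subset B_{Kh}(x)$, so $\omega_S^1(Q,2)\leq h^2g_h(x)$. Averaging over $\Gamma_Q$, summing over $Q$ and using $\#\QQ_h(S)\geq ch^{1-d}$, we get
$$\bar\omega_S(h,2)\leq Ch^2\int_{\partial S}g_h\,d\sigma=o(h^2).\qedhere$$
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aamari, E., Aaron, C., Levrard, C. (2023). Minimax boundary estimation and estimation with boundary. \emph{Bernoulli} 29.
\item Aamari, E., Berenfeld, C., Levrard, C. (2023). Optimal reach estimation and metric learning. \emph{Ann. Statist.} 51.
\item Aamari, E., Kim, J., Chazal, F., Michel, B., Rinaldo, A., Wasserman, L. (2019). Estimating the reach of a manifold. \emph{Electron. J. Stat.} 13.
\item Aaron, C., Cholaquidis, A., Fraiman, R. (2017). A generalization of the maximal-spacings in several dimensions and a convexity test. \emph{Extremes} 20.
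\item Arias-Castro, E., Pateiro-L\'opez, B., Rodr\'iguez-Casal, A. (2019). Minimax estimation of the volume of a set under the rolling ball condition. \emph{J. Amer. Statist. Assoc.} 114.
\item Berenfeld, C., Harvey, J., Hoffmann, M., Shankar, K. (2022). Estimating the reach of a manifold via its convexity defect function. \emph{Discrete Comput. Geom.} 67.
\item Brown, L.D., Low, M.G., Zhao, L.H. (1997). Superefficiency in nonparametric function estimation. \emph{Ann. Statist.} 25.
\item Cholaquidis, A., Fraiman, R., Moreno, L. (2023). Universally consistent estimation of the reach. \emph{J. Statist. Plann. Inference} 225. arXiv:2110.12208.
\item Cotsakis, R. (2022). Computable bounds for the reach and $r$-convexity of subsets of $\mathbb{R}^d$. arXiv:2212.01013.
\item Cuevas, A., Fraiman, R., Pateiro-L\'opez, B. (2012). On statistical properties of sets fulfilling rolling-type conditions. \emph{Adv. Appl. Probab.} 44.
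\item Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.} 93.
\item Janson, S. (1987). Maximal spacings in several dimensions. \emph{Ann. Probab.} 15.
\item Jirak, M., Meister, A., Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.} 42.
\item Klemel\"a, J. (2004). Complexity penalized support estimation. \emph{J. Multivariate Anal.} 88.
\item Korostelev, A.P., Tsybakov, A.B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
\item Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Mammen, E., Tsybakov, A.B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. \emph{Ann. Statist.} 23.
\item Narcowich, F.J., Ward, J.D., Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74.
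\item Pateiro-L\'opez, B., Rodr\'iguez-Casal, A. (2013). Recovering the shape of a point cloud in the plane. \emph{TEST} 22.
\item Rodr\'iguez-Casal, A. (2007). Set estimation under convexity type assumptions. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43.
\item Rodr\'iguez-Casal, A., Saavedra-Nieves, P. (2016). A fully data-driven method for estimating the shape of a point cloud. \emph{ESAIM Probab. Stat.} 20.
\item Rodr\'iguez-Casal, A., Saavedra-Nieves, P. (2019). Extent of occurrence reconstruction using a new data-driven support estimator. arXiv:1907.08627.
\item Walther, G. (1997). Granulometric smoothing. \emph{Ann. Statist.} 25.
\end{list}

\end{document}
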